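# A short proof of exact K-adaptability for distributionally robust binary programs with objective uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider two-stage distributionally robust binary programs in which only the linear costs are uncertain. The ambiguity set is given by a bounded polyhedral support and convex piecewise linear moment bounds, and risk is measured by the optimized certainty equivalent of a nondecreasing convex disutility with $I$ affine pieces. Hanasusanto, Kuhn and Wiesemann reformulated the associated $K$-adaptability problem as a mixed-integer linear program. They also showed that it is exact for $K\ge I(d+1)$, where $d$ is the smaller of the dimension of the recourse set and the rank of the recourse cost matrix. We derive both theorems from one finite-dimensional zero-sum game, without moment duality or a Slater condition. The same game shows that $\max\{Id,d+1\}$ policies suffice, which is best possible for all $I,d\ge2$.

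*Keywords:* Distributionally robust optimization, $K$-adaptability, Minimax theorem

## 1. Introduction

This note concerns the two-stage problem

$$
\begin{array}{ll}
\text{minimize} & \displaystyle\sup_{\mathbb P\in\mathcal P}\ \mathbb P\text{-OCE}_U\Big[\tilde\xi^\top Cx+\min_{y\in\mathcal Y(x)}\tilde\xi^\top Qy\Big]\\
\text{subject to} & x\in\mathcal X,
\end{array}\tag{DPO}
$$

in which a random cost $\tilde\zeta$ is assessed by its optimized certainty equivalent [1],

$$
\mathbb P\text{-OCE}_U[\tilde\zeta]=\inf_{\theta\in\mathbb R}\ \theta+\mathbb E_{\mathbb P}\big[U(\tilde\zeta-\theta)\big].
$$

The decision $x$ comes from a bounded mixed-integer linear set $\mathcal X\subseteq\mathbb R^N$ and is fixed before the random vector $\tilde\xi\in\mathbb R^n$ is known. The recourse decision is then taken from $\mathcal Y(x)=\{y\in\mathcal Y:Tx+Wy\le h\}$, where $\mathcal Y\subseteq\{0,1\}^M$. The $K$-adaptability approximation [2,6,7] limits the recourse to a list of $K$ policies, indexed by $\mathcal K=\{1,\dots,K\}$ and chosen together with $x$:

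$$
\begin{array}{ll}
\text{minimize} & \displaystyle\sup_{\mathbb P\in\mathcal P}\ \mathbb P\text{-OCE}_U\Big[\tilde\xi^\top Cx+\min_{k\in\mathcal K}\tilde\xi^\top Qy^k\Big]\\
\text{subject to} & x\in\mathcal X,\quad y^k\in\mathcal Y(x),\ k\in\mathcal K.
\end{array}\tag{DPO$_K$}
$$

For the ambiguity sets and disutilities of Section 2, Hanasusanto, Kuhn and Wiesemann [7, Theorems 1 and 2] express (DPO$_K$) as a mixed-integer linear program (MILP) and bound the number of policies that makes it exact. Their reformulation dualizes a moment problem, under a Slater condition, and then dualizes the constraints of the resulting semi-infinite program. (We rely on the article's own account of its method and have not consulted its Electronic Companion.) Later work on the same ambiguity sets also uses moment duality [8]. The general treatment of worst-case optimized certainty equivalents in [9, Theorems 5.18 and 5.19] combines that duality with a minimax theorem over distributions, which moves the infimum over $\theta$ past the supremum over $\mathbb P$.

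Our proof needs neither infinite-dimensional step. We treat $\theta$ and $I$ mixed policies as one player's strategy in a finite-dimensional game. Two direct estimates place the objective between the lower and upper values of this game, and the classical minimax theorem closes the gap. Exactness then follows from Carathéodory's theorem without any dual variables, and the MILP follows from one LP dualization.

The ingredients have precedents. Combining a minimax exchange with Carathéodory's theorem is the method of [3,6] for robust problems without distributional information; Kurtz [10] treats such problems by counting support constraints. Han et al. [5] reduce worst-case expectations to one atom per piece, starting from Rogosinski's finite-support theorem, and the same atoms describe the worst-case distribution in [7, Theorem 3]. Closest in spirit is the work of Zhen, Kuhn and Wiesemann [13], who handle worst-case expectations through a pair of finite convex programs in place of abstract semi-infinite duality. Related convex reformulations for integer recourse appear in [12]. Our contribution is to let a single game account for $\theta$, the distribution and the policies at once.

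Section 2 lists the assumptions, and Section 3 proves the two theorems. Section 3.1, on which those proofs do not depend, sharpens the number of policies.

**Notation.** We write $\mathbf e$ for the all-ones vector, $\mathbf e_i$ for the $i$-th unit vector, $\operatorname{conv}$ for the convex hull and $\dim$ for the affine dimension. For $Z\subseteq\mathcal Y$ we put $QZ=\{Qy:y\in Z\}$. A decision $x$ with $\mathcal Y(x)=\emptyset$ has value $+\infty$ in both problems.

## 2. Problem formulation

**Ambiguity set.** As in [7], $\mathcal P$ consists of the Borel probability distributions that satisfy

$$
\mathbb P[\tilde\xi\in\Xi]=1,\qquad \mathbb E_{\mathbb P}[g(\tilde\xi)]\le c. \tag{1}
$$

The set $\Xi=\{\xi\in\mathbb R^n:A\xi\le b\}$ is nonempty and bounded, with $b\in\mathbb R^R$. The components of $g$ are

$$
g_r(\xi)=\max_{1\le j\le J}g_{rj}^\top\xi,\qquad r=1,\dots,S,
$$

so they are convex and positively homogeneous. In place of the Slater condition of [7], we assume only that $\mathcal P\ne\emptyset$.

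**Optimized certainty equivalent.** The disutility is

$$
U(z)=\max_{i\in\mathcal I}\{s_iz+t_i\},\qquad \mathcal I=\{1,\dots,I\},\quad s\ge0,\quad s\neq0. \tag{2}
$$

We allow the certainty equivalent to equal $-\infty$. These assumptions hold throughout.

## 3. The K-adaptability problem with objective uncertainty

Besides LP duality, which enters only in Theorem 1, we use two textbook results.

* *Minimax theorem* [11, Corollary 37.3.2]. Let $\mathcal A$ and $\mathcal B$ be nonempty closed convex subsets of Euclidean spaces, with $\mathcal B$ bounded. If $L:\mathcal A\times\mathcal B\to\mathbb R$ is continuous, convex in its first argument and concave in its second, then $\inf_{\mathcal A}\sup_{\mathcal B}L=\sup_{\mathcal B}\inf_{\mathcal A}L$.
* *Carathéodory's theorem* [11, Theorem 17.1]. Each point in the convex hull of a set of affine dimension at most $d$ is a convex combination of at most $d+1$ points of that set.

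Fix $x\in\mathcal X$. For a nonempty set of policies $Z\subseteq\mathcal Y(x)$, let

$$
f_Z(\xi)=\min_{y\in Z}\ \xi^\top(Cx+Qy),\qquad V(Z)=\sup_{\mathbb P\in\mathcal P}\ \mathbb P\text{-OCE}_U[f_Z(\tilde\xi)].
$$

The objectives of (DPO) and (DPO$_K$) are then $V(\mathcal Y(x))$ and $V(\{y^1,\dots,y^K\})$.

In our game, the decision maker selects $\theta$ and a tuple $v=(v^1,\dots,v^I)$ of recourse cost vectors, one for each piece of $U$. Nature assigns a mass $\phi_i$ and a first moment $\chi^i$ to each piece, choosing from

$$
\mathcal D=\Big\{(\phi,\chi):\ \phi\in\mathbb R^I_+,\ \ \mathbf e^\top\phi=1,\ \ A\chi^i\le\phi_ib\ \ \forall i\in\mathcal I,\ \ \sum_{i\in\mathcal I}g(\chi^i)\le c\Big\}.
$$

Since $\Xi$ is nonempty and bounded, $A\chi^i\le\phi_ib$ is equivalent to $\chi^i\in\phi_i\Xi$, even when $\phi_i=0$. Thus $\mathcal D$ is compact and convex. The decision maker pays

$$
L(\theta,v;\phi,\chi)=\theta+\sum_{i\in\mathcal I}\Big[s_i(Cx+v^i)^\top\chi^i+(t_i-s_i\theta)\phi_i\Big],
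$$

which is affine in each player's strategy. Neither $\mathcal D$ nor $L$ depends on $Z$.

**Lemma 1.** *The set $\mathcal D$ is nonempty, and every nonempty $Z\subseteq\mathcal Y(x)$ satisfies*

$$
V(Z)=\inf_{\theta\in\mathbb R,\ v\in(\operatorname{conv}QZ)^I}\ \ \max_{(\phi,\chi)\in\mathcal D}\ L(\theta,v;\phi,\chi). \tag{3}
$$

**Proof.** *Upper estimate.* Take $\mathbb P\in\mathcal P$, $\theta\in\mathbb R$ and $v\in(\operatorname{conv}QZ)^I$. Since $f_Z(\xi)\le\xi^\top(Cx+v^i)$ and $s_i\ge0$ for every $i$, we have

$$
U(f_Z(\xi)-\theta)\le\max_{i\in\mathcal I}\ell_i(\xi),\qquad\text{where }\ \ell_i(\xi)=s_i\big(\xi^\top(Cx+v^i)-\theta\big)+t_i. \tag{4}
$$

Let $\Xi_i$ be the set of points of $\Xi$ at which $i$ is the first index attaining this maximum. Put $\phi_i=\mathbb P[\Xi_i]$ and $\chi^i=\int_{\Xi_i}\xi\,\mathrm d\mathbb P$. Integrating $A\xi\le b$ and $g_{rj}^\top\xi\le g_r(\xi)$ over $\Xi_i$ gives $A\chi^i\le\phi_ib$ and $g(\chi^i)\le\int_{\Xi_i}g\,\mathrm d\mathbb P$. Hence $(\phi,\chi)\in\mathcal D$, and

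$$
\mathbb P\text{-OCE}_U[f_Z(\tilde\xi)]\le\theta+\sum_{i\in\mathcal I}\int_{\Xi_i}\ell_i\,\mathrm d\mathbb P=L(\theta,v;\phi,\chi).
$$

This shows that $V(Z)\le\inf_{\theta,v}\max_{\mathcal D}L$.

*Lower estimate.* Take $(\phi,\chi)\in\mathcal D$ and write $\chi^i=\phi_i\xi^i$ with $\xi^i\in\Xi$. Let $\mathbb P$ place mass $\phi_i$ on $\xi^i$ for each $i$. By homogeneity, $\mathbb E_{\mathbb P}[g(\tilde\xi)]=\sum_ig(\chi^i)\le c$, so $\mathbb P\in\mathcal P$. Choose $v^i\in QZ$ with $f_Z(\xi^i)=(\xi^i)^\top(Cx+v^i)$. Bounding $U$ from below by its $i$-th piece at the $i$-th atom gives, for every $\theta$,

$$
\theta+\mathbb E_{\mathbb P}\big[U(f_Z(\tilde\xi)-\theta)\big]\ge\theta+\sum_{i\in\mathcal I}\phi_i\big[s_i(f_Z(\xi^i)-\theta)+t_i\big]=L(\theta,v;\phi,\chi). \tag{5}
$$

Taking the infimum over $\theta$ shows that $V(Z)\ge\sup_{\mathcal D}\inf_{\theta,v}L$. The two estimates coincide by the minimax theorem. □

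Dualizing nature's problem in (3) produces the MILP of [7].

**Theorem 1** ([7, Theorem 1]). *Under the assumptions of Section 2, (DPO$_K$) is equivalent to*

$$
\begin{array}{ll}
\text{minimize} & \alpha+c^\top\beta+\theta\\
\text{subject to} & x\in\mathcal X,\quad \alpha,\theta\in\mathbb R,\quad\beta\in\mathbb R^S_+\\
& y^k\in\mathcal Y,\quad Tx+Wy^k\le h\qquad\forall k\in\mathcal K\\[3pt]
&\left.\begin{array}{l}
\gamma^i\in\mathbb R^R_+,\quad\delta^i\in\mathbb R^K_+,\quad\Lambda^i\in\mathbb R_+^{S\times J}\\
b^\top\gamma^i+t_i\le\alpha+s_i\theta,\quad\mathbf e^\top\delta^i=1,\quad\Lambda^i\mathbf e=\beta\\
A^\top\gamma^i+\sum_{r,j}\Lambda^i_{rj}g_{rj}=s_iCx+s_i\sum_kQz^{i,k}
\end{array}\right\}\ \forall i\in\mathcal I\\[3pt]
&\left.\begin{array}{l}
z^{i,k}\in\mathbb R^M_+,\quad z^{i,k}\le y^k,\quad z^{i,k}\le\delta^i_k\mathbf e\\
z^{i,k}\ge(\delta^i_k-1)\mathbf e+y^k
\end{array}\right\}\ \forall i\in\mathcal I,\ k\in\mathcal K.
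\end{array}\tag{6}
$$

*That is, for each feasible $(x,\{y^k\}_k)$, the infimum of (6) over the remaining variables equals the objective value in (DPO$_K$).*

**Proof.** Apply Lemma 1 to $Z=\{y^1,\dots,y^K\}$, and write $v^i=\sum_k\delta^i_kQy^k$ with $\delta^i\ge0$ and $\mathbf e^\top\delta^i=1$. With auxiliary variables $\omega^i\in\mathbb R^S$, the inner problem in (3) is an LP over $\phi\ge0$, $\chi$ and $\omega$, with constraints

$$
\mathbf e^\top\phi=1,\qquad\sum_i\omega^i\le c,\qquad A\chi^i\le\phi_ib,\qquad g_{rj}^\top\chi^i\le\omega^i_r.
$$

Its value is finite because $\mathcal D$ is nonempty and compact. Give these constraints the multipliers $\alpha$, $\beta\ge0$, $\gamma^i\ge0$ and $\Lambda^i_{rj}\ge0$. By LP duality, the value is the minimum of $\theta+\alpha+c^\top\beta$ subject to

$$
b^\top\gamma^i+t_i\le\alpha+s_i\theta,\qquad A^\top\gamma^i+\sum_{r,j}\Lambda^i_{rj}g_{rj}=s_i(Cx+v^i),\qquad\Lambda^i\mathbf e=\beta
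$$

for all $i$. These conditions correspond to $\phi_i$, $\chi^i$ and $\omega^i$, respectively. Finally, since $y^k$ is binary and $\delta^i_k\in[0,1]$, the last block of (6) says exactly that $z^{i,k}=\delta^i_ky^k$, so that $\sum_kQz^{i,k}=v^i$. □

The exactness theorem does not require this reformulation. It can be read off directly from (3).

**Theorem 2** ([7, Theorem 2]). *Under the assumptions of Section 2, let $d=\min\{\dim\mathcal Y,\operatorname{rk}Q\}$ and $K\ge I(d+1)$. Then every $x\in\mathcal X$ with $\mathcal Y(x)\neq\emptyset$ admits policies $y^1,\dots,y^K\in\mathcal Y(x)$ with $V(\{y^1,\dots,y^K\})=V(\mathcal Y(x))$. In particular, the optimal values of (DPO$_K$) and (DPO) agree.*

**Proof.** The set $Q\mathcal Y(x)$ has affine dimension at most $d$. Applying Carathéodory's theorem to each of $v^1,\dots,v^I$ therefore gives

$$
\big(\operatorname{conv}Q\mathcal Y(x)\big)^I=\bigcup_{Z\subseteq\mathcal Y(x),\ 1\le|Z|\le K}(\operatorname{conv}QZ)^I. \tag{7}
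$$

By (3), $V(\mathcal Y(x))$ is the minimum of $V(Z)$ over the finitely many sets $Z$ in this union. List the elements of a minimizing set as $y^1,\dots,y^K$, with repetitions if necessary. □

### 3.1. The sharp number of policies

The preceding proof represents the vectors $v^i$ separately. Representing them jointly saves policies. We adapt a standard ray argument; see the proof of Proposition 3.1 in [4].

**Proposition 1.** *Theorem 2 remains true if the condition on $K$ is relaxed to $K\ge\max\{Id,d+1\}$.*

**Proof.** It suffices to verify (7). Let $v^1,\dots,v^I$ belong to the polytope $\Pi=\operatorname{conv}Q\mathcal Y(x)$. If they coincide, then $d+1$ policies suffice by Carathéodory's theorem.

Otherwise, let $\bar v$ be their average. For each $i$ with $v^i\ne\bar v$, take the largest $\lambda_i\ge1$ such that $w^i=\bar v+\lambda_i(v^i-\bar v)$ belongs to $\Pi$. This point lies in a proper face of $\Pi$, so it is a convex combination of at most $d$ points of $Q\mathcal Y(x)$. Summing over these indices gives $\sum_i\lambda_i^{-1}(w^i-\bar v)=0$. The convex hull of the $w^i$ thus contains $\bar v$, and hence every $v^i$. At most $Id$ policies have been used. □

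For $I,d\ge2$, no further policy can be saved in general.

**Proposition 2.** *For all integers $I,d\ge2$, there is an instance with $I$ disutility pieces, linear moment constraints and $\min\{\dim\mathcal Y,\operatorname{rk}Q\}=d$ in which the optimal value of (DPO$_K$) exceeds that of (DPO) for every $K<Id$.*

**Proof.** Choose distinct Euclidean unit vectors $u^1,\dots,u^I\in\mathbb R^d$. In each hyperplane $\{q:(u^i)^\top q=1\}$, choose affinely independent points $q^{i1},\dots,q^{id}$ with average $u^i$. Take them so close to $u^i$ that $(u^l)^\top q^{ij}<1$ whenever $l\ne i$. These $d$ points are linearly independent because the hyperplane misses the origin.

Write $\xi=(\eta,p)\in\mathbb R^d\times\mathbb R^I$, and set

$$
B_i=\{\eta:\eta^\top u^i=-1,\ \|\eta\|_\infty\le2\},\qquad\Xi=\operatorname{conv}\bigcup_{i\in\mathcal I}\big(B_i\times\{\mathbf e_i\}\big).
$$

Let $\mathcal P$ consist of the distributions on $\Xi$ with $\mathbb E_{\mathbb P}[\tilde p]=\mathbf e/I$. Let $\mathcal X=\{1\}$, let $\mathcal Y(x)=\mathcal Y$ be the set of standard basis vectors of $\mathbb R^{Id}$, and let $Q$ have the columns $(q^{ij},0)$. Then $\operatorname{rk}Q=d\le\dim\mathcal Y$. For a parameter $\rho>0$, put $Cx=(0,a)$ and

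$$
a_i=1+\rho i,\qquad s_i=\frac{2i}{I+1},\qquad m_i=\frac{\rho i^2}{I+1},\qquad t_i=-m_i.
$$

First allow all policies, and use (4) with $\theta=0$ and $v^l=(u^l,0)$. For $\eta\in B_i$ we have

$$
\ell_l(\eta,\mathbf e_i)=m_i+s_l(1+\eta^\top u^l)-\frac{\rho(i-l)^2}{I+1}.
$$

This equals $m_i$ if $l=i$. Since the sets $B_i$ are bounded, we can fix $\rho$ so large that it is at most $m_i$ for all $l\ne i$. Then $\ell_l(\xi)\le m^\top p$ throughout $\Xi$ for every $l$, and so $V(\mathcal Y)\le\mathbf e^\top m/I$.

Now suppose that a nonempty set $Z$ omits the policy with column $(q^{ij},0)$. By linear independence, there is $w\in\mathbb R^d$ with $w^\top q^{ij}=1-d$ and $w^\top q^{ij'}=1$ for all $j'\ne j$. Averaging gives $w^\top u^i=0$. Place mass $1/I$ on each of the points

$$
\xi^i=(-u^i+\varepsilon w,\mathbf e_i),\qquad\xi^l=(-u^l,\mathbf e_l)\quad(l\ne i).
$$

For small $\varepsilon>0$, this distribution belongs to $\mathcal P$, and $f_Z(\xi^l)\ge\rho l$ for all $l$, with strict inequality for $l=i$. Since $\mathbf e^\top s=I$, the variable $\theta$ cancels from the middle expression in (5). Consequently,

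$$
V(Z)\ge\frac1I\sum_{l\in\mathcal I}\big[s_lf_Z(\xi^l)+t_l\big]>\frac1I\sum_{l\in\mathcal I}\big[s_l\rho l+t_l\big]=\frac{\mathbf e^\top m}{I}\ge V(\mathcal Y).
$$

All $Id$ policies are therefore needed. □
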